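# One Inequality Suffices for Pegasos on a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted Pegasos limits the size of a kernel classifier by removing, projecting, or merging support vectors. Wang, Crammer and Vucetic (2010) bounded its average regret by a vanishing term plus a multiple of the average error caused by these operations. We give a short, self-contained proof that applies one elementary inequality twice, to the SVM objective and to the update. It needs no dual problem, no tracking of support vector coefficients, and no separate lemma on projections. The proof gives a smaller constant and allows maintenance errors of any size. This last point matters: we show that the uniform error bound used in the original proof fails for the merging rule proposed with the algorithm.

## 1. Introduction

An online kernel classifier stores some of the examples it has seen as Support Vectors (SVs), and on a noisy stream their number keeps growing. A budgeted algorithm caps this number by compressing the model whenever it becomes too large. Each compression perturbs the weights, and the analysis has to determine what these perturbations cost.

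Wang et al. (2010) studied this question for BPegasos$^M$, a budgeted version of Pegasos (Shalev-Shwartz et al., 2007) with the multi-class loss of Crammer & Singer (2001). Following Sutskever (2009), they viewed the perturbation as an error $E_t$ in the sub-gradient $\nabla_t$. Their proof has three parts. It first bounds the norm of the SVM solution through the multi-class dual and strong duality. It then follows the coefficients of an SV from insertion to removal to obtain $\|E_t\|\le\sqrt2$. Finally, it runs the logarithmic regret argument for gradient descent (Hazan et al., 2007), where this estimate controls the term $\|\nabla_t+E_t\|^2$. The journal version (Wang et al., 2012) assumes $\|E_t\|\le1$ in its corresponding theorem, and later work uses it in that form (Qaadan & Glasmachers, 2018).

In this paper we replace all three parts by one fact: a strongly convex function grows quadratically away from its minimizer. Applied to the SVM objective, this fact bounds the solution in one line. Applied to the quadratic that the update minimizes, it gives a telescoping inequality that is *linear* in $E_t$, so no preliminary bound on $E_t$ is needed.

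The individual devices are known, and our contribution is to reduce the whole theorem to them. The growth inequality is classical, and its use on an update is the three-point argument of Chen & Teboulle (1993). Viewing a projected gradient step as a minimization is standard in mirror descent (Beck & Teboulle, 2003). The quantity we telescope is the potential that Bansal & Gupta (2017) use for exact gradients. Pairing the gradient error with the *next* iterate comes from work on inexact proximal methods (Schmidt et al., 2011; Choi et al., 2023, Lemma 3.1). Those two papers take gradient steps on smooth functions with a fixed step size, so their theorems do not cover Pegasos.

## 2. Budgeted Multi-class Pegasos

We are given examples $(\mathbf x_t,y_t)$, $t=1,\dots,N$, with labels in $Y=\{1,\dots,c\}$, $c\ge2$. A feature map $\Phi$ sends instances to a Hilbert space and induces the kernel $k$. As in Wang et al. (2010), $\|\Phi(\mathbf x)\|\le1$. A model $\mathbf w=[\mathbf w^{(1)}\dots\mathbf w^{(c)}]$ has one weight vector per class, and $\langle\mathbf w,\mathbf u\rangle=\sum_i\langle\mathbf w^{(i)},\mathbf u^{(i)}\rangle$.

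### 2.1 Objective and sub-gradient

The multi-class hinge loss on the $t$-th example is

$$l_t(\mathbf w)=\max\Big\{0,\ \max_{i\ne y_t}\big(1+\langle\mathbf w^{(i)}-\mathbf w^{(y_t)},\Phi(\mathbf x_t)\rangle\big)\Big\}.$$

It is convex and nonnegative, and $l_t(\mathbf 0)=1$. For $\lambda>0$, the instantaneous objective and the SVM objective are

$$P_t(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+l_t(\mathbf w),\qquad P(\mathbf w)=\frac1N\sum_{t=1}^NP_t(\mathbf w).$$

Let $r_t$ be a highest-scoring wrong class under the current model $\mathbf w_t$. If $l_t(\mathbf w_t)=0$, set $\mathbf g_t=\mathbf 0$. Otherwise, let $\mathbf g_t$ have component $\Phi(\mathbf x_t)$ in class $r_t$, component $-\Phi(\mathbf x_t)$ in class $y_t$, and zeros elsewhere. In both cases $\mathbf g_t$ is the gradient of an affine piece of $l_t$ that attains the maximum at $\mathbf w_t$, so

$$l_t(\mathbf w)\ge l_t(\mathbf w_t)+\langle\mathbf g_t,\mathbf w-\mathbf w_t\rangle\ \text{ for all }\mathbf w,\qquad\|\mathbf g_t\|\le\sqrt2.\tag{1}$$

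Pegasos uses the sub-gradient $\nabla_t=\lambda\mathbf w_t+\mathbf g_t$ and the learning rate $\eta_t=1/(\lambda t)$.

### 2.2 The budgeted update

BPegasos$^M$ starts from $\mathbf w_1=\mathbf 0$. In round $t$ it moves to $\mathbf w_t-\eta_t\nabla_t$. If there are now more than $B$ SVs, budget maintenance subtracts a weight degradation $\Delta\mathbf w_t$; otherwise $\Delta\mathbf w_t=\mathbf 0$. The result is rescaled to the nearest point of the ball $C=\{\mathbf w:\|\mathbf w\|\le1/\sqrt\lambda\}$. With the gradient error $E_t=\Delta\mathbf w_t/\eta_t$, this is the update analyzed by Wang et al. (2010):

$$\mathbf w_{t+1}=\arg\min_{\mathbf w\in C}\big\|\mathbf w-\mathbf w_t+\eta_t(\nabla_t+E_t)\big\|.\tag{2}$$

We assume nothing about $\Delta\mathbf w_t$.

## 3. Analysis

We begin with the growth inequality.

**Lemma 1** Let $F-\frac\mu2\|\cdot\|^2$ be convex, and let $\mathbf v$ minimize $F$ over a convex set $K$. Then

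$$F(\mathbf v)+\frac\mu2\|\mathbf u-\mathbf v\|^2\le F(\mathbf u)\quad\text{for all }\mathbf u\in K.$$

**Proof:** The function $H=F-\frac\mu2\|\cdot-\mathbf v\|^2$ is convex, since it differs from $F-\frac\mu2\|\cdot\|^2$ by an affine function. For $0<s\le1$,

$$H(\mathbf v)=F(\mathbf v)\le F(\mathbf v+s(\mathbf u-\mathbf v))\le(1-s)H(\mathbf v)+sH(\mathbf u)+\frac{\mu s^2}2\|\mathbf u-\mathbf v\|^2.$$

Subtract $(1-s)H(\mathbf v)$, divide by $s$, and let $s\to0$. This gives $H(\mathbf v)\le H(\mathbf u)$, which is the claim. ■

The next statement is Theorem 1 of Wang et al. (2010), with their constant $G=\sqrt\lambda+2+\sqrt2$ lowered to $\sqrt\lambda+\sqrt2$.

**Theorem 1** (*Average regret under arbitrary budget maintenance*) Let $\mathbf w^*$ minimize $P$, let $\bar E=\frac1N\sum_{t=1}^N\|E_t\|$, and let $G=\sqrt\lambda+\sqrt2$. The iterates of BPegasos$^M$ satisfy

$$\frac1N\sum_{t=1}^NP_t(\mathbf w_t)\le\frac1N\sum_{t=1}^NP_t(\mathbf w^*)+\frac{G^2(1+\ln N)}{2\lambda N}+\frac{2\bar E}{\sqrt\lambda}.\tag{3}$$

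**Proof:** Lemma 1, applied to $P$ on the whole space with $\mu=\lambda$ and $\mathbf u=\mathbf 0$, shows that $\mathbf w^*\in C$:

$$\lambda\|\mathbf w^*\|^2\le P(\mathbf w^*)+\frac\lambda2\|\mathbf w^*\|^2\le P(\mathbf 0)=1.\tag{4}$$

Now define

$$Q_t(\mathbf w)=\langle\nabla_t,\mathbf w-\mathbf w_t\rangle+\frac{\lambda t}2\|\mathbf w-\mathbf w_t\|^2,\qquad D_t=\frac{\lambda(t-1)}2\|\mathbf w^*-\mathbf w_t\|^2.$$

Expanding the square of the norm in (2) shows that $\mathbf w_{t+1}$ minimizes $Q_t+\langle E_t,\cdot\rangle$ over $C$. Therefore

$$\begin{aligned}
-\frac{\|\nabla_t\|^2}{2\lambda t}\ &\le_1\ Q_t(\mathbf w_{t+1})\\
&\le_2\ Q_t(\mathbf w^*)-D_{t+1}+\langle E_t,\mathbf w^*-\mathbf w_{t+1}\rangle\\
&\le_3\ P_t(\mathbf w^*)-P_t(\mathbf w_t)+D_t-D_{t+1}+\langle E_t,\mathbf w^*-\mathbf w_{t+1}\rangle.
\end{aligned}\tag{5}$$

The left side of $\le_1$ is the unconstrained minimum of $Q_t$. Step $\le_2$ is Lemma 1 for $Q_t+\langle E_t,\cdot\rangle$ on $C$, with $\mu=\lambda t$ and $\mathbf u=\mathbf w^*$. Step $\le_3$ is (1) at $\mathbf w^*$, added to the identity

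$$\frac\lambda2\|\mathbf w^*\|^2=\frac\lambda2\|\mathbf w_t\|^2+\langle\lambda\mathbf w_t,\mathbf w^*-\mathbf w_t\rangle+\frac\lambda2\|\mathbf w^*-\mathbf w_t\|^2.$$

Since $\mathbf w_t,\mathbf w_{t+1},\mathbf w^*\in C$, we have $\|\nabla_t\|\le G$, and the last term of (5) is at most $2\|E_t\|/\sqrt\lambda$. Averaging (5) over $t$ and using $D_1=0\le D_{N+1}$ and $\sum_{t\le N}1/t\le1+\ln N$ gives (3). ■

The shortest earlier route we know is the original proof with its summation replaced by the potential of Bansal & Gupta (2017). That replacement affects only the last row of Table 1.

*Table 1.* Ingredients of the two proofs.

| Task | Wang et al. (2010) | This paper |
|---|---|---|
| Show $\mathbf w^*\in C$ | Multi-class dual, formula for $\mathbf w^*$, strong duality | Lemma 1 |
| Bound each $E_t$ | Product formula for SV coefficients (removal only) | Not needed |
| Handle rescaling into $C$ | Non-expansiveness of convex projection | Lemma 1 |
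| Sum over rounds | Summation by parts | Direct telescoping |

The mistake bound of Wang et al. (2010) follows as it does there, now with the smaller $G$.

**Corollary 1** (*Mistake bound*) The number of mistakes made by BPegasos$^M$ is at most $N$ times the right side of (3).

**Proof:** Every $P_t(\mathbf w_t)$ is nonnegative, and a mistake in round $t$ implies $P_t(\mathbf w_t)\ge l_t(\mathbf w_t)\ge1$. ■

## 4. Budget Maintenance Strategies

The proof of Theorem 1 does not depend on this section. Here we examine what the linear error term in (5) gains for the three strategies of Wang et al. (2010).

### 4.1 Removal

This is the case for which the original proof establishes $\|E_t\|\le\sqrt2$. Discarding the newest SV gives $E_t=-\mathbf g_t$, so the same estimate holds for any rule that never degrades the weights more than that. For such rules, Theorem 1 improves only the constant $G$.

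### 4.2 Projection

This strategy replaces the feature vector of one SV by its orthogonal projection onto the span $V$ of the others. As in the Projectron (Orabona et al., 2009), the residual is orthogonal to the retained model. Because (5) pairs the error with $\mathbf w_{t+1}$, we can use this directly.

**Corollary 2** (*Projection halves the error term*) If the budget is maintained by projection, then (3) holds with $\bar E/\sqrt\lambda$ in place of $2\bar E/\sqrt\lambda$.

**Proof:** In a maintenance round, each component of $E_t$ is orthogonal to $V$, while each component of $\mathbf w_{t+1}$ lies in $V$. The last term of (5) therefore equals $\langle E_t,\mathbf w^*\rangle\le\|E_t\|/\sqrt\lambda$. ■

### 4.3 Merging

Let $k$ be a Gaussian kernel. The rule of Wang et al. (2010, Section 4.3) takes two SVs $\mathbf x_m,\mathbf x_n$ with coefficient vectors $\boldsymbol\alpha_m,\boldsymbol\alpha_n\in\mathbb R^c$. It replaces them by $\mathbf z=h\mathbf x_m+(1-h)\mathbf x_n$ with coefficients $k(\mathbf x_m,\mathbf z)\boldsymbol\alpha_m+k(\mathbf x_n,\mathbf z)\boldsymbol\alpha_n$, where $h\in\mathbb R$ maximizes

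$$p\,\kappa^{(1-h)^2}+(c-p)\,\kappa^{h^2},\qquad\kappa=k(\mathbf x_m,\mathbf x_n),\quad p=\sum_{i\in Y}\frac{\alpha_m^{(i)}}{\alpha_m^{(i)}+\alpha_n^{(i)}}.\tag{6}$$

**Proposition 1** (*Merging errors are unbounded*) Let $c=3$, $B=1$ and $\lambda=4$. Fix $\mathbf x\ne\mathbf x'$ and put $\kappa=k(\mathbf x,\mathbf x')\in(0,1)$. For an integer $q\ge2$, present $2q$ copies of $(\mathbf x,1)$, then $q-1$ copies of $(\mathbf x,2)$, then $(\mathbf x',1)$. Merging gives

$$\|E_{3q}\|\ge q\sqrt{1-\kappa^{\kappa^2/18}}.$$

**Proof:** Before the last round, only copies of $\mathbf x$ are merged, which causes no degradation. The point $\mathbf w_t-\eta_t\nabla_t$ is a convex combination of $\mathbf w_t$ and $-\mathbf g_t/4$, so by induction no rescaling occurs in these rounds and $\|\mathbf w_t\|\le\sqrt2/4$ for $t\le3q$. Class scores then differ by at most $1/2$, and every loss is positive.

It follows that $\mathbf w_{t+1}=\eta_t\Phi(\mathbf x)\mathbf a_t$ for $t<3q$, where the row vector $\mathbf a_t$ starts at $\mathbf a_0=\mathbf 0$, and round $t$ adds 1 to entry $y_t$ and subtracts 1 from entry $r_t$. However ties are broken,

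$$\mathbf a_{2q}=(2q,-q,-q),\qquad\mathbf a_{3q-1}=(q+1,-1,-q).$$

No entry of $\mathbf a_t$ vanishes for $2\le t<3q$, so these merges are well defined.

In round $t=3q$ we have $r_t=2$. The rule merges $\mathbf x_m=\mathbf x'$ and $\mathbf x_n=\mathbf x$ with $\boldsymbol\alpha_m=\eta_t(1,-1,0)$ and $\boldsymbol\alpha_n=\eta_t(q+1,-1,-q)$. Thus $p=\frac1{q+2}+\frac12$. The derivative of (6) vanishes at the maximizer, which gives

$$h=\frac{p\,\kappa^{(1-h)^2}}{p\,\kappa^{(1-h)^2}+(3-p)\,\kappa^{h^2}}.$$

Hence $0<h<1$, and then $h\ge p\kappa/3\ge\kappa/6$. Since $k(\mathbf x,\mathbf z)=\kappa^{h^2}$, the third component of $E_t$ is $-q\big(\Phi(\mathbf x)-\kappa^{h^2}\Phi(\mathbf z)\big)$. Its squared norm is $q^2(1-\kappa^{2h^2})\ge q^2(1-\kappa^{\kappa^2/18})$. ■

For large $q$, the estimate $\|\nabla_t+E_t\|\le\sqrt\lambda+2+\sqrt2$ used in the original proof is therefore false for this rule. Theorem 1 shows that the bound stated by Wang et al. (2010) holds for it nonetheless.

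## 5. Conclusion

We derived the regret bound for budgeted multi-class Pegasos from two applications of one growth inequality. Keeping the maintenance error linear removes the part of the original argument that depended on how SVs are stored. The resulting proof is shorter, gives a smaller constant, and covers every maintenance rule, including merging.
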